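# Decision Making Under Interval Probabilities of All Events: Averaging Is Unique in the Atomless 2-Monotone Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yager and Kreinovich showed that when each of finitely many situations has an interval probability, a few natural requirements leave only one way to define the expected benefit. We study the same question when an interval is given for *every event* in a continuum of situations. We assume that the lower probability is 2-monotone and atomless, in the sense that events which are small for some atomless measure have small upper probability. We prove that exactly one evaluation respects the intervals and is symmetric, additive in the benefits, continuous, and compatible with tossing a coin between two states of knowledge. It contains the Yager–Kreinovich formula and, for finite random sets, the pignistic transformation. The main step is to show that an average of *finitely many* relabelings brings any such lower probability, uniformly over all events, close to a function of finitely many measures. If 2-monotonicity is weakened to coherence, the requirements other than additivity force the Hurwicz criterion on bets, so no additive evaluation exists.

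## 1 Introduction to the Problem

**Decision making: intervals for individual situations.** Suppose that an alternative brings the benefit $c_j$ in situation $s_j$, and that the probability of $s_j$ lies in $[p_j^-,p_j^+]$. Yager and Kreinovich [20] derived, from a short list of requirements, that the alternative should be evaluated by $\sum\widetilde p_jc_j$, where

$$\widetilde p_j=p_j^-+\frac{1-\Sigma^-}{\Sigma^+-\Sigma^-}\,(p_j^+-p_j^-),\qquad \Sigma^\pm=\sum_jp_j^\pm.\tag{1}$$

Their proof cuts the situations into many tiny pieces of two kinds. Pieces of the same kind are interchangeable, so symmetry determines their weights.

**Decision making: intervals for compound events.** Much of our knowledge does not have this form. In a risk analysis, we may have a bound for each failure mode, a tighter bound for a whole group of modes, and records saying only that one of two or three modes occurred. To express such knowledge, we need an interval for every event [18]. A standard class of such models is that of *2-monotone* lower probabilities. It includes belief functions and the models generated by intervals for individual situations [3].

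**The list of situations should not matter.** On a fixed finite list of situations, one can use the pignistic transformation [17]. However, its result changes when the list is refined [19], and this difficulty is shared by a wide range of inference methods [10]. The approach of [20] avoids it by allowing situations to be split without limit. We follow this idea, and treat situations as subsets of a continuum.

**The main difficulty.** With information about compound events, tiny pieces are no longer interchangeable. A piece may be linked with certain other pieces. The links may depend on the rest of the event, and new links may appear at every scale. So the symmetry argument of [20] does not apply. Neither do the uniqueness theorems that we know in the theory of non-atomic games, which concern functions of finitely many measures and their limits (Section 4.3).

**What we do.** We show that for atomless 2-monotone lower probabilities there is still exactly one averaging operation (Theorem 1). We use analogues of the requirements of [20] and one additional requirement, about coin tosses. Existence is the easy half. Uniqueness rests on Theorem 2, which says that finitely many relabelings suffice to average out the links at all scales at once. For the larger class of atomless coherent lower probabilities, we show that there is no averaging operation, because bets must be evaluated by the Hurwicz criterion (Theorem 3).

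## 2 Towards a Formalization of the Problem

Let $\Omega=[0,1]$. An *event* is a Borel subset of $\Omega$. A *frame* is a partition of $\Omega$ into finitely many events, called its *cells*. A *relabeling* is a Borel bijection $\theta:\Omega\to\Omega$.

Our knowledge assigns to each event $S$ an interval $[v(S),\overline v(S)]$, where $\overline v(S)=1-v(S^c)$. An alternative is described by a Borel function $c:\Omega\to\mathbb R$ with finitely many values. The indicator $1_A$ is a *bet* on $A$. We want a number $C(v,c)$. Since no list of situations enters this description, merging situations with equal benefits changes nothing. We impose five requirements.

1. The evaluation must stay within the range of the benefits, and the value of a bet must stay within the probability interval:

$$\min c\le C(v,c)\le\max c,\qquad v(A)\le C(v,1_A)\le\overline v(A).\tag{2}$$

2. The names of the points must not matter. For every relabeling $\theta$, with $(v\circ\theta)(S)=v(\theta S)$,

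$$C(v\circ\theta,c\circ\theta)=C(v,c).\tag{3}$$

3. When benefits add, so do their evaluations:

$$C(v,c+c')=C(v,c)+C(v,c').\tag{4}$$

4. Suppose that a coin with known bias $t\in[0,1]$ decides whether $v$ or $v'$ applies. Before the toss, interval arithmetic gives each event the lower probability $tv+(1-t)v'$. The evaluation before the toss should be the expected evaluation after it:

$$C(tv+(1-t)v',c)=t\,C(v,c)+(1-t)\,C(v',c).\tag{5}$$

This requirement is not on the list of [20]. It is the linearity used to justify the Shapley value and the pignistic transformation [2, 17].

5. The evaluation must depend continuously on the intervals:

$$\sup_S|v_k(S)-v(S)|\to0\quad\text{implies}\quad C(v_k,c)\to C(v,c).\tag{6}$$

## 3 Definitions and the Main Result

**Definition 1.** *A lower probability is an increasing function $v$ on events with $v(\emptyset)=0$ and $v(\Omega)=1$.*

- *It is atomless if there is a probability measure $\lambda$ without atoms such that $\overline v(S)\to0$ as $\lambda(S)\to0$. We call $\lambda$ a control measure.*
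- *It is 2-monotone if, for all events $S$ and $T$,*

$$v(S\cup T)+v(S\cap T)\ge v(S)+v(T).\tag{7}$$

**Definition 2.** *An averaging operation on a class of lower probabilities is a function $C(v,c)$ that satisfies (2)–(6) within this class.*

To describe the answer, we extend $v$ to *fuzzy events*, i.e., to Borel functions $x:\Omega\to[0,1]$ (the ideal sets of [2]).

**Definition 3.**

- *Let $x$ be a fuzzy event that is constant on the cells of a frame $\Pi$. Choose the cells independently, each with probability equal to the value of $x$ on it. Then $F_\Pi(x)$ is the expected value of $v$ at the union of the chosen cells.*
- *A function $F$ is ultramodular* [14] *if, for all $h,k\ge0$ and all $x$ for which the terms are defined,*

$$F(x+h+k)+F(x)\ge F(x+h)+F(x+k).\tag{8}$$

**Proposition 1.** *Let $v$ be atomless and 2-monotone, with control measure $\lambda$. Then $F_\Pi(x)$ decreases to a limit $F(x)$ as $\Pi$ is refined. The function $F$ extends to an increasing ultramodular function on all fuzzy events, with $F(1_S)=v(S)$ and*

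$$|F(x)-F(y)|\le\omega\bigl(\|x-y\|_{L^1(\lambda)}\bigr).\tag{9}$$

*Here $\omega$ is increasing and concave, and $\omega(t)\to0$ as $t\to0$. Each $F_\Pi$ also satisfies (8) and (9).*

**Proof:** The polynomial $F_\Pi$ is affine in each variable. Its first derivatives are non-negative, and by (7) so are its mixed second derivatives. Hence it is increasing and ultramodular. If a cell is split in two, the new polynomial is convex in the common value of $x$ on the two parts, and the old polynomial is its chord. So refinement decreases $F_\Pi(x)$.

Applying (7) to $S\cup T$ and $(S\triangle T)^c$, we get $|v(S)-v(T)|\le\overline v(S\triangle T)$. Let $\omega$ be the least concave majorant of $t\mapsto\sup\{\overline v(S):\lambda(S)\le t\}$. Generate the random unions for $x$ and $y$ from the same uniform random numbers. Then Jensen's inequality gives (9) for $F_\Pi$. All these properties pass to the limit, and then to all fuzzy events by continuity. The proposition is proven.

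**Theorem 1.** *On the class of atomless 2-monotone lower probabilities, there is one and only one averaging operation. It is $C(v,c)=\int c\,d\widetilde P$, where $\widetilde P$ is the probability measure*

$$\widetilde P(A)=\int_0^1\frac{d}{ds}F(t+s\cdot1_A)\Big|_{s=0}\,dt.\tag{10}$$

*For each $A$, the derivative exists for all but countably many $t$.*

Uniqueness comes from the next result. By $E_\Pi x$ we denote the function obtained by replacing $x$, on each cell of $\Pi$, with its $\lambda$-average over that cell.

**Theorem 2.** *Let $v$ be atomless and 2-monotone, with control measure $\lambda$. Let $\Pi_0$ be a frame whose cells have positive measure, and let $\varepsilon>0$. Then there are finitely many relabelings $\theta_1,\ldots,\theta_N$, each preserving $\lambda$ and every cell of $\Pi_0$, such that*

$$\left|\frac1N\sum_{i=1}^Nv(\theta_iS)-F(E_{\Pi_0}1_S)\right|\le\varepsilon\quad\text{for all events }S.\tag{11}$$

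*Comments.*

- Thus, one should choose the alternative with the largest expected benefit under $\widetilde P$. This measure depends neither on a frame nor on the control measure.
- The point of (11) is that one finite list serves all events, including events tailored to that list. The statement resembles Dixmier's theorem, by which averages of unitary conjugates of an operator approach its trace [5]. Here $F$ plays the role of the trace.
- Models in which a single point has positive upper probability, such as complete ignorance, are not covered. However, every 2-monotone $u$ is covered once we add an upper bound $P\le p^+$, where $p^+\ge u$ is a finite atomless measure. Indeed, the two conditions $P\ge u$ and $P\le p^+$ amount to $P\ge v$, where
$$v(S)=\sup_{T\supseteq S}\,[u(T)-p^+(T\setminus S)].$$
This $v$ is 2-monotone (take the union and the intersection of two sets $T$), and $\overline v\le p^+$.
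- Theorem 1 is proved in Appendix 1, and Theorem 2 in Appendix 2.

**Examples:**

- Let $v(S)=f(\mu_1(S),\ldots,\mu_k(S))$ be in our class, with $f$ continuous and the measures $\mu_i$ finite and atomless. By Chebyshev's inequality, $F(x)=f(\int x\,d\mu_1,\ldots,\int x\,d\mu_k)$. So (10) is the diagonal formula of Aumann and Shapley [2].
- Represent the situations of [20] by subintervals of $\Omega$, and spread $p_j^-$ and $p_j^+$ uniformly over them. This gives measures $p^-\le p^+$; let $\Delta=p^+-p^-\neq0$. Then
$$v(S)=p^-(S)+\max\{0,\ \Delta(S)-(\Sigma^+-1)\}.$$
The integrand in (10) is $p^-(A)$ for $t<(\Sigma^+-1)/(\Sigma^+-\Sigma^-)$, and $p^+(A)$ for larger $t$. Integrating, we recover (1).
- Let $p^-=0$, and suppose that we also know a consistent bound $P(D)\le b$ for a group $D$ of situations. Then
$$\overline v(S)=\min\{1,\ \min(b,p^+(S\cap D))+p^+(S\setminus D)\}.$$
Formula (10) gives $\widetilde P(D)=\min(b,p^+(D)/\Sigma^+)$. Within $D$, and within its complement, $\widetilde P$ is proportional to $p^+$.

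## 4 Relation with other approaches to decision making

### 4.1 Averaging and Hurwicz criterion

**What if the intervals are not 2-monotone?** Call $v$ *coherent* if it is the lower envelope of a non-empty set of probability measures. On this larger class, our requirements lead to a different rule.

**Theorem 3.** *Let $C$ satisfy (2), (3), (5) and (6) on the class of all atomless coherent lower probabilities. Then there is a constant $\alpha\in[0,1]$ such that, for all $v$ in this class and all events $A$,*

$$C(v,1_A)=\alpha\,v(A)+(1-\alpha)\,\overline v(A).\tag{12}$$

*No such $C$ satisfies (4).*

The proof is given in Appendix 3.

*Comment.* In [20], averaging is presented as an analogue of the Hurwicz criterion. Theorems 1 and 3 show that the two rules come from nearly the same requirements, imposed on different domains. Classical derivations of the Hurwicz criterion [1, 11] assume that distinctions between states with equal consequences are irrelevant. In Theorem 3, the value of a bet on $A$ is allowed to depend on the intervals of all events. That it depends only on the interval of $A$ is a conclusion.

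### 4.2 Averaging and the pignistic transformation

**Finite frames.** Let $A$ be a union of cells of $\Pi$. Add the cells one by one in a uniformly random order. Let $P_\Pi(A)$ be the expected total increase of $v$ caused by the cells in $A$. This is the Shapley value, which for belief functions is the pignistic probability. Appendix 1 shows that $P_\Pi(A)\to\widetilde P(A)$ as $\Pi$ is refined. So (10) can be approximated by sampling random orders on a fine enough frame.

**Random sets.** Let $\Gamma$ be a non-empty finite random set that contains any given point with probability 0, and let $v(S)=\Pr(\Gamma\subseteq S)$. Fine frames separate the points of $\Gamma$, so $F(x)=\mathbb E\prod_{z\in\Gamma}x(z)$. Then (10) becomes the pignistic formula

$$\widetilde P(A)=\mathbb E\,\frac{|\Gamma\cap A|}{|\Gamma|}.$$

### 4.3 Averaging and values of non-atomic games

**Earlier uniqueness theorems.** In game theory, a 2-monotone $v$ is a convex game, and $v\mapsto\widetilde P$ is a value. Limits over finite frames go back to Kannai [12], and $F_\Pi$ is Owen's multilinear extension [16]. Aumann and Shapley [2] proved uniqueness of the value on closed spaces generated by functions of a single measure. Later uniqueness theorems treat non-differentiable functions of finitely many measures; see [9] and the survey [15]. That literature generally assumes positivity of the value, where we assume (2) and (6).

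**Our class is not covered by these theorems.** Take $\Gamma=\{z,z+\frac12\}$, with $z$ uniform on $[0,\frac12)$. Let atomless measures $\mu_1,\ldots,\mu_k$ be given. By Lyapunov's convexity theorem, we can split $[0,\frac12)$ into parts $Z$ and $Z'$ that are equal in length, in every $\mu_i$, and in every $\mu_i(\,\cdot+\frac12)$. The events

$$Z\cup(Z+\tfrac12)\quad\text{and}\quad Z\cup(Z'+\tfrac12)$$

have the same measures $\mu_i$, but their lower probabilities are $\frac12$ and $0$. So even this simple $v$ is at uniform distance at least $\frac14$ from every function of finitely many atomless measures.

**Borrowed ideas.** The treatment of polynomials in Appendix 1 is that of [2]. In Appendix 2, we adapt to nonlinear functions the counting of dense and sparse vectors from Kahn and Szemerédi's estimate for random graphs [7], and we use Freedman's exponential martingale [6]. The shears of the torus come from the expanders of Margulis and of Gabber and Galil [8].

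## References

[1] K. J. Arrow and L. Hurwicz, "An optimality criterion for decision-making under ignorance", In: C. F. Carter and J. L. Ford (eds.), *Uncertainty and Expectations in Economics*, Blackwell, Oxford, 1972.

[2] R. J. Aumann and L. S. Shapley, *Values of Non-Atomic Games*, Princeton University Press, 1974.

[3] L. M. de Campos, J. F. Huete, and S. Moral, "Probability intervals: a tool for uncertain reasoning", *Int. J. Uncertainty, Fuzziness and Knowledge-Based Systems*, 1994, Vol. 2, pp. 167–196.

[4] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[5] J. Dixmier, "Les anneaux d'opérateurs de classe finie", *Ann. Sci. École Norm. Sup.*, 1949, Vol. 66, pp. 209–261.

[6] D. A. Freedman, "On tail probabilities for martingales", *Ann. Probab.*, 1975, Vol. 3, pp. 100–118.

[7] J. Friedman, J. Kahn, and E. Szemerédi, "On the second eigenvalue in random regular graphs", *Proc. 21st ACM STOC*, 1989, pp. 587–598.

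[8] O. Gabber and Z. Galil, "Explicit constructions of linear-sized superconcentrators", *J. Comput. System Sci.*, 1981, Vol. 22, pp. 407–420.

[9] O. Haimanko, "Cost sharing: the nondifferentiable case", *J. Math. Econom.*, 2001, Vol. 35, pp. 445–462.

[10] J. Y. Halpern and D. Koller, "Representation dependence in probabilistic inference", *J. Artificial Intelligence Research*, 2004, Vol. 21, pp. 319–356.

[11] J.-Y. Jaffray, "Linear utility theory for belief functions", *Operations Research Letters*, 1989, Vol. 8, pp. 107–112.

[12] Y. Kannai, "Values of games with a continuum of players", *Israel J. Math.*, 1966, Vol. 4, pp. 54–58.

[13] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[14] M. Marinacci and L. Montrucchio, "Ultramodular functions", *Math. Oper. Res.*, 2005, Vol. 30, pp. 311–332.

[15] A. Neyman, "Values of games with infinitely many players", In: R. J. Aumann and S. Hart (eds.), *Handbook of Game Theory*, Vol. 3, North-Holland, 2002.

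[16] G. Owen, "Multilinear extensions of games", *Management Science*, 1972, Vol. 18, pp. P64–P79.

[17] P. Smets and R. Kennes, "The transferable belief model", *Artificial Intelligence*, 1994, Vol. 66, pp. 191–234.

[18] P. Walley, *Statistical Reasoning with Imprecise Probabilities*, Chapman and Hall, 1991.

[19] N. Wilson, "Decision-making with belief functions and pignistic probabilities", *Proc. ECSQARU'93*, Springer, 1993, pp. 364–371.

[20] R. R. Yager and V. Kreinovich, "Decision making under interval probabilities", *Int. J. Approx. Reasoning*, 1999, Vol. 22, pp. 195–215.

## Appendix 1: Proof of Theorem 1

**1. Functions of two variables.** Let $\mathcal H$ be the set of continuous, increasing, ultramodular functions $H$ on $[0,1]^2$ with $H(0,0)=0$ and $H(1,1)=1$. Such an $H$ is convex in each variable, and $h(t)=H(t,t)$ is convex. By (8), the one-sided derivatives at an interior point $(t,t)$ satisfy

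$$h'_-\le\partial_1^-H+\partial_2^-H\le\partial_1^+H+\partial_2^+H\le h'_+.$$

So, for all but countably many $t$, both partial derivatives exist and add up to $h'(t)$. The numbers $I_j(H)=\int_0^1\partial_jH(t,t)\,dt$ therefore satisfy $I_1+I_2=1$.

Let $H_k\to H$ uniformly in $\mathcal H$. By convexity, $\partial_jH_k(t,t)\to\partial_jH(t,t)$ for almost all $t$. Fatou's lemma gives $\liminf I_j(H_k)\ge I_j(H)$ for $j=1,2$. Since the sums equal 1, we get $I_1(H_k)\to I_1(H)$. Thus $I_1$ is continuous on $\mathcal H$.

**2. Existence.** Fix $A$, and put $H(a,b)=F(a1_A+b1_{A^c})$. For frames that refine $\{A,A^c\}$, define $H_\Pi$ from $F_\Pi$ in the same way. By Proposition 1, these functions lie in $\mathcal H$ and are equicontinuous, so $H_\Pi\to H$ uniformly.

Generating the random order from independent uniform arrival times gives Owen's formula $P_\Pi(A)=I_1(H_\Pi)$. By part 1,

$$P_\Pi(A)\to I_1(H)=\widetilde P(A).$$

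Each $P_\Pi$ is a probability, is linear in $v$, and does not depend on the names of the cells. Also $P_\Pi(A)\ge v(A)$: by (7), deleting the cells outside $A$ from an order can only decrease the increments caused by the cells in $A$. Hence $\widetilde P$ is a finitely additive probability satisfying (2)–(5). It is countably additive because $\widetilde P\le\overline v\le\omega(\lambda)$. Finally, changing $v$ by at most $\varepsilon$ changes $H$ by at most $\varepsilon$, so part 1 gives (6).

**3. Reduction to bets.** Now let $C$ be any averaging operation. By (2) and (4), $C(v,\cdot)$ is additive and monotone, hence linear. So it is the integral with respect to the finitely additive probability $Q_v(A)=C(v,1_A)$. We must show that $Q_v(A)$ is determined by $v$ and $A$.

**4. Powers of a measure.** Let $v=\xi^j$, where $\xi$ is an atomless probability and $j\ge1$ is an integer. By (2), $Q_v$ vanishes on $\xi$-null sets. Two events of equal $\xi$-measure are mapped onto each other, up to null sets, by a $\xi$-preserving relabeling. So, by (3), $Q_v(A)$ is a function of $\xi(A)$. This function is additive and monotone, whence $Q_v=\xi$.

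**5. Polynomials.** Let $v$ in our class be a polynomial, without constant term, in two atomless probabilities $\mu$ and $\nu$. Such a polynomial is a linear combination of powers $(\gamma\mu+(1-\gamma)\nu)^j$ with $\gamma\in[0,1]$ and $j\ge1$. Evaluating at $\Omega$ shows that the coefficients add up to 1. Move the negative terms to the other side, normalize, and apply (5) to both sides. By part 4, this determines $Q_v$.

**6. The general case.** Let $\lambda$ be a control measure of $v$. If $\lambda(A)$ is 0 or 1, then (2) determines $Q_v(A)$. Otherwise, put $\mu=\lambda(\cdot\,|A)$, $\nu=\lambda(\cdot\,|A^c)$, and

$$w(S)=H(\mu(S),\nu(S)).$$

By Theorem 2 with $\Pi_0=\{A,A^c\}$, $w$ is a uniform limit of finite averages of functions $v\circ\theta$, where $\theta$ preserves $\lambda$ and $A$. In particular, $w$ belongs to our class. By (3), (5) and (6), we have $Q_v(A)=Q_w(A)$.

The two-variable Bernstein polynomials $H_k$ of $H$ converge uniformly to $H$. Their first and second derivatives are non-negative combinations of first and second differences of $H$, so $H_k\in\mathcal H$. Thus the functions $w_k=H_k(\mu,\nu)$ belong to our class and converge uniformly to $w$. By (6), $Q_w(A)=\lim Q_{w_k}(A)$, and by part 5 these numbers are determined. Theorem 1 is proven.

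## Appendix 2: Proof of Theorem 2

**1. Conventions.** We ignore $\lambda$-null sets and use two standard facts [13]. First, all atomless probabilities on standard Borel spaces are isomorphic. Second, every measure-preserving automorphism of the algebra of events modulo null sets is induced by a relabeling. Applying these facts in each cell, we may assume that $\lambda$ is Lebesgue measure and that the cells of $\Pi_0$ are intervals.

Call a relabeling *admissible* if it preserves $\lambda$ and each cell of $\Pi_0$. We write $\theta x=x\circ\theta^{-1}$, $x_0=E_{\Pi_0}x$, and $\langle x,y\rangle=\int xy\,d\lambda$. Lists may contain repetitions.

**2. Two shears.** On the torus $(\mathbb R/\mathbb Z)^2$, let

$$\kappa_1(s,t)=(s,t+3s),\qquad\kappa_2(s,t)=(s+3t,t).$$

Split the non-zero frequencies $(k_1,k_2)$ into $Z_1=\{|k_1|\le|k_2|\}$ and $Z_2=\{|k_1|>|k_2|\}$. The powers of $\kappa_1$ shift $k_1/k_2$ by multiples of 3, so they move $Z_1$ to pairwise disjoint sets. The powers of $\kappa_2$ do the same to $Z_2$.

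Let $f$ have mean zero, and let $f=f_1+f_2$ be the corresponding splitting of its Fourier series. By orthogonality,

$$\Big\|\frac1{16}\sum_{r=1}^2\sum_{j=1}^8\kappa_r^jf\Big\|_2\le\frac{1+8^{-1/2}}2\,(\|f_1\|_2+\|f_2\|_2)\le0.96\,\|f\|_2.$$

We iterate this averaging and identify an event $B$ of positive measure with the torus. For every $\eta>0$, we get a finite list of $\lambda$-preserving relabelings $\rho$, equal to the identity outside $B$, such that

$$\|\operatorname{avg}_\rho1_{\rho T}-\lambda(T|B)\,1_B\|_1\le\eta\quad\text{for all }T\subseteq B.\tag{13}$$

**3. The upper estimate.** By equicontinuity, there is a frame $\Pi$ refining $\Pi_0$ such that $F_\Pi(x_0)\le F(x_0)+\varepsilon$ for all fuzzy events $x$.

Let $B$ be a cell of $\Pi$, let $T\subseteq B$, and let $D$ be disjoint from $B$. Put $a=\lambda(T|B)$ and $f=\operatorname{avg}_\rho1_{\rho T}$. Replacing two sets by their union and intersection preserves the sum of their indicators and does not decrease the sum of their values $v$. Finitely many such replacements turn a list into a chain. So, by (13) and the concavity of $\omega$,

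$$\operatorname{avg}_\rho v(D\cup\rho T)\le\int_0^1v(D\cup\{f>t\})\,dt\le a\,v(D\cup B)+(1-a)\,v(D)+\omega(\eta).$$

Choose the relabelings independently in all cells of $\Pi$, and apply this inequality one cell at a time. For small $\eta$, we get a finite admissible list with

$$\operatorname{avg}_\rho v(\rho S)\le F_\Pi(E_\Pi1_S)+\varepsilon\quad\text{for all }S.$$

Next, take admissible $\tau_1,\ldots,\tau_k$ for which the frames $\tau_i^{-1}\Pi$ are independent within each cell of $\Pi_0$. For $x=1_S$, the functions $E_{\tau_i^{-1}\Pi}\,x-x_0$ are projections of $x$ onto mutually orthogonal subspaces. Hence $\sum_i\|E_\Pi\tau_ix-x_0\|_2^2\le1$, and

$$\operatorname{avg}_iF_\Pi(E_\Pi\tau_ix)\le F_\Pi(x_0)+\omega(k^{-1/2}).$$

So, for large $k$, the function $\Phi(x)=\operatorname{avg}_{\rho,i}F(\rho\tau_ix)$ satisfies

$$\Phi(1_S)\le F(E_{\Pi_0}1_S)+3\varepsilon\quad\text{for all }S.\tag{14}$$

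Further admissible averaging preserves (14). The function $\Phi$ is increasing and ultramodular, satisfies (9), and has $\Phi(x_0)=F(x_0)$. It thus remains to find, for each $\varepsilon>0$, admissible $\theta_1,\ldots,\theta_N$ with

$$\frac1N\sum_i\Phi(\theta_ix)\ge\Phi(x_0)-\varepsilon\quad\text{for all fuzzy events }x.\tag{15}$$

In proving this, we may replace $\Phi$ by arbitrarily close uniform approximations and multiply them by positive constants.

**4. Smoothing.** For $L>0$, let

$$\Phi_L(x)=\sup\{\Phi(z)-L\|z-x\|_1:\ x\le z\le1\}.$$

By (9), $\Phi_L\to\Phi$ uniformly as $L\to\infty$. The function $\Phi_L$ is increasing: for $x\le x'$, replace $z$ by $\max(z,x')$. The function $\Phi_L(x)-L\int x$ is decreasing.

Also, $\Phi_L$ is ultramodular. Indeed, given $z_1\ge x+h$ and $z_2\ge x+k$, put $z_+=\max(z_1,z_2,x+h+k)$ and $z_-=z_1+z_2-z_+$. Then $z_-\ge x$, the total penalty is unchanged, and $\Phi(z_+)+\Phi(z_-)\ge\Phi(z_1)+\Phi(z_2)$ by (8).

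We now extend $\Phi_L$ to all of $L^\infty$. An increasing ultramodular function remains ultramodular under a pointwise substitution $x\mapsto\chi(x)$ with $\chi$ increasing and convex. This follows from (8) and the inequality

$$\chi(x+h+k)\ge\chi(x+h)+\chi(x+k)-\chi(x).$$

By reflection, the same holds for a decreasing ultramodular function and an increasing concave $\chi$. So we substitute $\max(x,0)$, subtract $L\int x$, substitute $\min(x,1)$, and add $L\int x$ back. The result is the ultramodular extension

$$\Psi(x)=\Phi_L(\min(\max(x,0),1))+L\int\max(x-1,0).$$

With the notation $\Delta_h\Psi(x)=\Psi(x+h)-\Psi(x)$, it satisfies $0\le\Delta_h\Psi\le L\|h\|_1$ for $h\ge0$.

Finally, for small $\delta\in(0,1)$, put $G(x)=\delta^{-1}\int_0^\delta\Psi(x+t)\,dt$. This differs from $\Psi$ by at most $L\delta$. For $h,k\ge0$ and the constant $s=\|k\|_\infty$,

$$0\le\Delta_h\Delta_kG(x)\le\Delta_h\Delta_sG(x)=\frac1\delta\Big(\int_\delta^{\delta+s}-\int_0^s\Big)\Delta_h\Psi(x+t)\,dt\le\frac L\delta\,\|h\|_1\|k\|_\infty.$$

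After multiplying $G$ by $\delta/L$, it suffices to prove (15) for a function $G$ on $L^\infty$ such that, for $h,k\ge0$,

$$0\le\Delta_hG\le\|h\|_1,\qquad0\le\Delta_h\Delta_kG\le\|h\|_1\|k\|_\infty.\tag{16}$$

**5. The gradient.** By (16), $G$ is convex and differentiable along every direction $h\ge0$. Its derivative is additive in $h$ and lies between $0$ and $\|h\|_1$. So it equals $\langle g(x),h\rangle$ for a function $0\le g(x)\le1$. Mixed differences are of second order, so the same formula holds for $h$ of arbitrary sign.

Using (16), also with $h$ and $k$ exchanged, we get for $h,k\ge0$

$$0\le\langle g(x+k)-g(x),h\rangle\le\min(\|h\|_1\|k\|_\infty,\ \|h\|_\infty\|k\|_1).$$

Therefore,

$$x\le y\ \Rightarrow\ g(x)\le g(y),\qquad\|g(x)-g(y)\|_p\le\|x-y\|_p\quad(p=1,2,\infty).\tag{17}$$

For $p=1,\infty$, the norm bound for arbitrary $x,y$ follows by comparing $\min(x,y)$ with $\max(x,y)$. For $p=2$, clip $y-x$ to $[-t,t]$ and apply the other two bounds. This gives

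$$\int(|g(y)-g(x)|-t)_+\le\int(|y-x|-t)_+,$$

which we integrate over $t>0$.

Define the remainder

$$R_y(e)=G(y+e)-G(y)-\langle g(y),e\rangle.$$

Integrating the gradient along segments and using (17), we obtain:

$$R_y(e)\ge0\quad\text{if }e\ge0\text{ or }e\le0;\tag{18}$$

$$|R_y(e)-R_y(e')|\le\max(\|e\|_\infty,\|e'\|_\infty)\,\|e-e'\|_1;\tag{19}$$

$$|R_y(e+e')-R_y(e)-R_y(e')|\le\|e\|_\infty\|e'\|_1.\tag{20}$$

**6. Splitting one interval.** For an interval $J$, put $V_J(f)=\min_{b\in\mathbb R}\int_J(f-b)^2$. An *$n$-shuffle* between two intervals of equal length cuts each into $n$ equal cells, and translates the cells of the first bijectively onto those of the second. Functions on an interval are extended by zero.

**Lemma.** *For every $\varepsilon\in(0,1)$, there is an $N$, depending only on $\varepsilon$, with the following property. Let $J,J_1,\ldots,J_N\subseteq\Omega$ be intervals of equal length, let $Y\subset L^\infty$ be compact, and let $\eta>0$. Then, for all large $n$, there are $n$-shuffles $\sigma_i:J\to J_i$ such that*

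$$\frac1N\sum_i[G(y_i+\sigma_id)-G(y_i)]\ge-\varepsilon\|d\|_2^2-\frac\varepsilon N\sum_iV_{J_i}(g(y_i))-\eta\tag{21}$$

*for all $y_1,\ldots,y_N\in Y$ and all functions $d$ on $J$ that are constant on the cells and satisfy $|d|\le1$ and $\int d=0$.*

We prove the Lemma in parts 7–9. Both sides of (21) are Lipschitz in the $y_i$, uniformly in $n$, $\sigma_i$ and $d$. So we may assume that $Y$ is finite. We choose the shuffles independently and uniformly at random, and show that (21) holds with probability tending to 1 as $n\to\infty$. Let $\ell=\lambda(J)$.

**7. The linear terms.** Average $g(y_i)$ over the cells of $J_i$, subtract its mean on $J_i$, and move the result to $J$ by $\sigma_i^{-1}$. Call this function $h_i$. Then

$$\langle g(y_i),\sigma_id\rangle=\langle h_i,d\rangle,\qquad\|h_i\|_2^2\le V_{J_i}(g(y_i)).$$

For $i\ne j$, we have $\mathbb E\langle h_i,h_j\rangle^2=\|h_i\|_2^2\|h_j\|_2^2/(n-1)$. So, with probability tending to 1, for all choices of the $y_i$ the average $h=\frac1N\sum h_i$ satisfies

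$$\|h\|_2^2\le\frac1{N^2}\sum_iV_{J_i}(g(y_i))+\varepsilon\eta.$$

If $N\ge\varepsilon^{-2}$, it follows that

$$\langle h,d\rangle\ge-\frac\varepsilon2\|d\|_2^2-\frac{\|h\|_2^2}{2\varepsilon}\ge-\frac\varepsilon2\|d\|_2^2-\frac\varepsilon N\sum_iV_{J_i}(g(y_i))-\frac\eta2.\tag{22}$$

**8. The remainders: one amplitude.** Write $\mathcal R(d)=\frac1N\sum_iR_{y_i}(\sigma_id)$. Fix $a>0$ and $\delta\in(0,1)$, and assume that

$$2^{N\delta^2/16-1}\ge12/\delta.\tag{23}$$

We claim that, with probability tending to 1,

$$\mathcal R(d)\ge-2\delta a^2\,\lambda(d\ne0)-a^2n^{-1/2}\tag{24}$$

for all $y_i\in Y$ and all cellwise constant $d$ with $|d|\le a$. Here $d$ need not have mean zero.

Round the values of $d$ toward zero, to multiples of $\delta a$. By (19), this changes $\mathcal R(d)$ by at most $\delta a^2\lambda(d\neq0)$. Now let $d$ be a rounded function with $k$ non-zero cells, and put $\pi=k/n$. If $k\le\sqrt n$, then (19) gives $|\mathcal R(d)|\le a^2n^{-1/2}$. For $k>\sqrt n$, call $d$ *bad* if $\mathcal R(d)<-\delta a^2\pi\ell$. We must exclude bad functions.

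Fix $d$ and the $y_i$. Draw independent variables $X^i_u$ ($i\le N$, $u\le n$) from the list of the $n$ values of $d/a$. They lie in $[-1,1]$ and are non-zero with probability $\pi$, so their mean $\overline X$ satisfies $|\overline X|\le\pi$. Let $\mathcal T$ be the event that every row $X^i$ is a rearrangement of the list. Given $\mathcal T$, the rows $aX^i$ are distributed as the functions $\sigma_id$. A row has at most $(n+1)^{2/\delta+1}$ possible histograms, and the histogram of the list is a most probable one ([4], Section 11.1). Hence

$$\Pr(\mathcal T)\ge(n+1)^{-N(2/\delta+1)}.$$

Fix $i$ and omit it from the notation. Let $e_u$ be the function on $J_i$ that equals $aX_1,\ldots,aX_u$ on the first $u$ cells and $a\overline X$ on the others. Let $a\gamma_u$ be the average of $g(y+e_{u-1})-g(y)$ over cell $u$. Then $\gamma_u$ depends only on $X_1,\ldots,X_{u-1}$, and $|\gamma_u|\le1$ by (17). We have

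$$R_y(e_u)-R_y(e_{u-1})=\langle g(y+e_{u-1})-g(y),\,e_u-e_{u-1}\rangle+R_{y+e_{u-1}}(e_u-e_{u-1}).$$

By (18), the last term is non-negative, and so is $R_y(e_0)$. Therefore,

$$R_y(e_n)\ge\frac{a^2\ell}n\sum_u\gamma_u(X_u-\overline X).$$

On $\mathcal T$, all the functions $|e_u|$ are bounded by $e^*=|e_n|+|e_0|$, and $\|e^*\|_1\le2a\pi\ell$. By (17), all the functions $|g(y+e_u)-g(y)|$ are bounded by the single function $g(y+e^*)-g(y-e^*)$, whose integral is at most $4a\pi\ell$. Thus $\sum_u|\gamma_u|\le4k$. So, on $\mathcal T$, badness implies

$$\sum_{i,u}\gamma^i_u(X_u^i-\overline X)\le-\delta Nk,\qquad\sum_{i,u}|\gamma_u^i|\le4Nk.\tag{25}$$

Let $\psi(t)=\exp(t)-1-t$. For $\beta>0$ and $|\gamma|\le1$,

$$\mathbb E\exp(-\beta\gamma(X-\overline X))\le\exp(\mathbb E\,\psi(-\beta\gamma X))\le\exp(\pi|\gamma|\psi(\beta)).$$

By successive conditioning, the variable

$$\exp\sum_{i,u}\bigl[-\beta\gamma_u^i(X_u^i-\overline X)-\pi\psi(\beta)|\gamma_u^i|\bigr]$$

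has mean at most 1. So (25) has probability at most $\exp(-Nk[\beta\delta-4\pi\psi(\beta)])$.

Take $\beta=\log(1+\delta/(8\pi))$. Then $\psi(\beta)\le\beta(\exp\beta-1)=\beta\delta/(8\pi)$, and concavity gives $\beta\ge(\delta/8)\log(1+1/\pi)$. By (23), the probability of (25) is at most

$$(1+1/\pi)^{-Nk\delta^2/16}\le(\delta\pi/12)^k.$$

The number of rounded functions with $k$ non-zero cells is at most $\binom nk(2/\delta)^k\le(6/(\delta\pi))^k$. Hence the probability that some $d$ is bad for some choice of the $y_i$ is at most

$$|Y|^N(n+1)^{N(2/\delta+1)}\sum_{k>\sqrt n}2^{-k},$$

which tends to 0. This proves (24).

**9. The remainders: all amplitudes.** Take an integer $q\ge12/\varepsilon$, put $\delta=4^{-q}$, and fix $N\ge\varepsilon^{-2}$ satisfying (23). This $N$ depends only on $\varepsilon$. Choose a positive integer $r$ with $4^{-r}\le\eta/4$. With probability tending to 1, (24) holds for all the amplitudes $a=2^{q-j}$, $1\le j\le qr$.

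Let $|d|\le1$, and let $d^{(j)}$ be $d$ clipped to $[-2^{-j},2^{-j}]$. Put

$$b_j=2^{-j}\int_{|d|>2^{-j}}|d|.$$

Summing a geometric series gives $\sum_jb_j\le2\|d\|_2^2$. So, for some $s\in\{1,\ldots,q\}$, the sum of $b_j$ over $j=s,s+q,\ldots,s+(r-1)q$ is at most $2\|d\|_2^2/q$.

For each of these $j$, the layer $d^{(j-q)}-d^{(j)}$ is bounded by $2^{q-j}$. Its $L^1$ norm is at most $2^jb_j$, and it is supported on a set of measure at most $4^jb_j$. By (20) and (24),

$$\mathcal R(d^{(j-q)})\ge\mathcal R(d^{(j)})-3b_j-4^qn^{-1/2}.$$

We add these $r$ inequalities. At the first index, $d^{(s-q)}=d$. At the last index, $j\ge r$, so $|\mathcal R(d^{(j)})|\le4^{-r}$ by (19). For large $n$, we obtain

$$\mathcal R(d)\ge-\frac6q\|d\|_2^2-r4^qn^{-1/2}-4^{-r}\ge-\frac\varepsilon2\|d\|_2^2-\frac\eta2.$$

Together with (22), this proves the Lemma.

**10. Construction of the relabelings.** Fix $\varepsilon$, and take $N$ from the Lemma. We construct nested interval frames $\Pi_0,\Pi_1,\ldots$. To each cell $J$ we assign intervals $\theta_iJ$ of the same length, so that each $\theta_i\Pi_m$ is again a frame. Initially, $\theta_iJ=J$. At any moment, $\theta_ix$ is defined for all $x$ that are constant on the current cells.

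To obtain $\Pi_{m+1}$, we split the cells of $\Pi_m$ *one at a time*. For a cell $J$, we apply the Lemma with $J_i=\theta_iJ$ and $\eta=\varepsilon2^{-m}\lambda(J)$. As $Y$ we take the compact set of all $\theta_ix$, where $i\le N$ and $x$ is a fuzzy event constant on the current cells. The shuffles $\sigma_i$ define the images of the new cells.

We also take $n\ge2$ so large that

$$\sum_{\text{new cells }J'\subset J}V_{\theta_iJ'}(g(\theta_ix))\le2^{-m}\lambda(J)\tag{26}$$

for all $i$ and all fuzzy events $x$ constant on the cells of $\Pi_m$. This is possible because these gradients form a compact subset of $L^2$, on which averaging over shrinking cells converges uniformly to the identity.

The cell lengths tend to zero. So each $\theta_i$ is a measure-preserving isomorphism between two dense algebras of events. It therefore extends to an admissible relabeling.

**11. Adding up the errors.** Let $x$ be any fuzzy event. Put $x_m=E_{\Pi_m}x$ and $d_m=x_{m+1}-x_m$. By orthogonality, $\sum_m\|d_m\|_2^2\le1$.

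We pass from $x_m$ to $x_{m+1}$ by adding the functions $d_m1_J$, in the order in which the cells were split. Let $x_J$ be the function just before the step for $J$. Summing (21), we get

$$\frac1N\sum_i[G(\theta_ix_{m+1})-G(\theta_ix_m)]\ge-\varepsilon\Big(\|d_m\|_2^2+\frac1N\sum_iW_{im}+2^{-m}\Big),$$

where

$$W_{im}=\sum_{J\in\Pi_m}V_{\theta_iJ}(g(\theta_ix_J)).$$

Clearly $W_{i0}\le1$. For $m\ge1$, put $e=|d_{m-1}|+|d_m|$. Then $|x_J-x_{m-1}|\le e$ for every $J\in\Pi_m$. By (17),

$$|g(\theta_ix_J)-g(\theta_ix_{m-1})|\le g(\theta_i(x_{m-1}+e))-g(\theta_i(x_{m-1}-e)).$$

The right-hand side does not depend on $J$, and its $L^2$ norm is at most $2\|e\|_2$. Using (26) at stage $m-1$, we obtain

$$W_{im}\le2\cdot2^{-(m-1)}+16\,(\|d_{m-1}\|_2^2+\|d_m\|_2^2).$$

Hence $\sum_mW_{im}\le37$. Since $x_m\to x$ in $L^1$ and $G$ is Lipschitz in $L^1$, summation over $m$ gives

$$\frac1N\sum_iG(\theta_ix)\ge G(x_0)-40\varepsilon.$$

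As $\varepsilon$ is arbitrary, (15) follows. Theorem 2 is proven.

## Appendix 3: Proof of Theorem 3

**1. Setting.** If $A$ or $A^c$ is countable, then $v(A)=\overline v(A)$, and (12) follows from (2). All other events are mapped onto each other by relabelings [13]. So, by (3), it suffices to fix one of them and study $\Lambda(v)=C(v,1_A)$.

Let $v$ and $v'$ give $A$ the same interval. We will show that $\Lambda(v)=\Lambda(v')$. Choose a common control measure $\lambda=(\mu+\nu)/2$, where $\mu$ and $\nu$ are atomless probabilities on $A$ and $A^c$. We measure the distance between events by $\lambda(S\triangle T)$.

Put $\mathcal E=\{\emptyset,A,A^c,\Omega\}$. For $0<\delta<\frac12$, let $U_\delta$ be the space of Lipschitz functions of events that vanish at distance less than $\delta$ from $\mathcal E$.

**2. Small perturbations are coherent.** We show that $w=\lambda^2+u$ is atomless and coherent whenever $u\in U_\delta$ and $\operatorname{Lip}(u)\le\delta/4$. For each event $S$, put

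$$P_S(T)=\lambda(S)\lambda(T)+\lambda(T\setminus S)+u(S)\,[\lambda(T|S)-\lambda(T|S^c)].$$

The last term is omitted if $u(S)=0$. Otherwise $\lambda(S)\ge\delta$, and the density of this term is at most $\delta/4$ in absolute value. So $P_S$ is a probability with $P_S\le3\lambda$, and $P_S(S)=w(S)$.

Put $t=\lambda(T)$, $r=\min(t,1-t)$ and $d=\lambda(S\triangle T)$. Then

$$P_S(T)-w(T)=t\,\lambda(S\setminus T)+(1-t)\,\lambda(T\setminus S)+e(T)\ge rd+e(T),$$

where $e(T)=u(S)[\lambda(T|S)-\lambda(T|S^c)]-u(T)$. The function $e$ is $(\delta/2)$-Lipschitz and vanishes at $\emptyset$, $S$ and $\Omega$. So $|e(T)|\le(\delta/2)\min(r,d)$, which is at most $rd$ if $\max(r,d)\ge\delta/2$. If $\max(r,d)<\delta/2$, then $u(S)=u(T)=0$ and $e(T)=0$. Thus $w=\min_SP_S$.

By (5), the quotient

$$\Lambda_0(u)=\frac{\Lambda(\lambda^2+tu)-\Lambda(\lambda^2)}t$$

does not depend on small $t\ne0$ and is linear on $U_\delta$. By (2), $|\Lambda_0(u)|\le4\operatorname{Lip}(u)/\delta$. By (3), $\Lambda_0$ is invariant under relabelings that preserve $\lambda$ and $A$.

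**3. The functional $\Lambda_0$ vanishes.** Identify each of $A$ and $A^c$ with the torus, and let the shears of Appendix 2 act on both. Consider the squared moduli of the Fourier coefficients of $1_S$ at non-zero frequencies, on both tori. Their sum is

$$\mu(S)(1-\mu(S))+\nu(S)(1-\nu(S))\ge\operatorname{dist}(S,\mathcal E).$$

For $\operatorname{dist}(S,\mathcal E)\ge\delta$, let $q_r(S)$ be the fraction of this sum that comes from $Z_r$. On these events, $q_1$ and $q_2=1-q_1$ are uniformly continuous, and $\sum_{j=1}^8q_r(\kappa_r^jS)\le1$.

Choose Lipschitz functions $\phi_1$ and $\phi_2=1-\phi_1$ on all events, with values in $[0,1]$, that are within $\frac18$ of $q_1$ and $q_2$ wherever these are defined. There,

$$\frac18\sum_{r=1}^2\sum_{j=1}^8\phi_r(\kappa_r^jS)\le\frac12.$$

The operator

$$\mathcal Du=\frac18\sum_{r=1}^2\sum_{j=1}^8(\phi_ru)\circ\kappa_r^j$$

maps $U_\delta$ into itself and satisfies $\Lambda_0(\mathcal Du)=\Lambda_0(u)$. Moreover,

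$$\|\mathcal Du\|_\infty\le\tfrac12\|u\|_\infty,\qquad\operatorname{Lip}(\mathcal Du)\le\tfrac12\operatorname{Lip}(u)+2\operatorname{Lip}(\phi_1)\|u\|_\infty.$$

For the second bound, we may assume that one of the two compared events is at distance at least $\delta$ from $\mathcal E$, and we expand the difference using the weights at that event. It follows that $\operatorname{Lip}(\mathcal D^ku)\to0$, and so $\Lambda_0(u)=0$.

Now let $v_1$ and $v_2$ be in our class, with $u=v_1-v_2\in U_\delta$ for some $\delta$. For small $t>0$, we have $(\lambda^2+tu)+tv_2=\lambda^2+tv_1$. Dividing by $1+t$ and applying (5), we get $\Lambda(v_1)=\Lambda(v_2)$.

**4. Approximation.** Fix $\varepsilon\in(0,1)$. Choose $M\ge4$ such that $\lambda(S)\le4/M$ implies $\overline v(S)\le\varepsilon/2$ and $\overline{v'}(S)\le\varepsilon/2$. Let $K$ be the set of probabilities $P\le M\lambda$ with $P(A)\in[v(A),\overline v(A)]$. Let $v_\varepsilon$ be the lower envelope of $\{P\in K:P\ge v-\varepsilon\}$.

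Take any probability $P_0\ge v$. Cut its density at $M/4$, and spread the mass removed from each of $A$ and $A^c$ uniformly over that set. By Markov's inequality, at most $\varepsilon/2$ is moved. The resulting probability $P$ has density at most $M/2$, has $P(A)=P_0(A)$, and differs from $P_0$ by at most $\varepsilon/2$ on every event. Thus $v_\varepsilon$ is well defined and $M$-Lipschitz, and $|v_\varepsilon-v|\le\varepsilon$.

The densities of the probabilities $P_0\ge v$ form a closed, convex, uniformly integrable set, which is weakly compact by the Dunford–Pettis theorem. So $P_0(A)$ takes every value in $[v(A),\overline v(A)]$.

We claim that near $\mathcal E$, the function $v_\varepsilon$ equals the lower envelope of the whole of $K$. Let $E\in\mathcal E$, and let $D=S\triangle E$ satisfy $\lambda(D)\le\varepsilon/(2M)$. Given $P^*\in K$, take $P$ as above with $P(A)=P^*(A)$. Replace $P$ on $D$ by $P^*$. Then restore the masses of $A$ and $A^c$ outside $D$, either by scaling down or by adding a constant density.

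This changes the probability of any event by at most $M\lambda(D)\le\varepsilon/2$, and the added density is at most $\frac43\le M/2$. So the new probability lies in $K$ and dominates $v-\varepsilon$. It agrees with $P^*$ on $E$ and on all subsets of $D$, hence on $S$. This proves the claim.

The set $K$ is the same for $v$ and $v'$. So $v_\varepsilon-v'_\varepsilon\in U_\delta$ with $\delta=\varepsilon/(2M)$, and part 3 gives $\Lambda(v_\varepsilon)=\Lambda(v'_\varepsilon)$. By (6), $\Lambda(v)=\Lambda(v')$.

**5. Conclusion.** Let $l=v(A)$ and $h=\overline v(A)$. The mixture

$$l\mu+(1-h)\nu+(h-l)\min(\mu,\nu)$$

also gives $A$ the interval $[l,h]$. Let $1-\alpha$ be the common value of $\Lambda$ on lower probabilities that give $A$ the interval $[0,1]$. By (2) and (5), $\Lambda(v)=l+(h-l)(1-\alpha)$, which is (12).

Finally, take $v=\min(\mu_1,\mu_2,\mu_3)$, where the $\mu_i$ are atomless probabilities on the three cells of a frame. By (12), a bet on one cell and a bet on two cells both have the value $1-\alpha$. Additivity would give both $2(1-\alpha)=1-\alpha$ and $3(1-\alpha)=1$, which is impossible. Theorem 3 is proven.
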